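# The minimax value of unlabeled data for high-dimensional logistic regression under case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-control study can often be supplemented with covariate records from the general population whose disease status is unknown. In fixed dimension, such unlabeled data identify the logistic intercept and can reduce the variance of the slopes. We determine what they are worth for a slope in high dimension. Consider $n_1$ cases, $N$ records in total, prevalence $\pi$, and $p$ confounders of which $s$ affect the outcome. In the usual sparse regime, with $s\log p\le n_1$ and cases oversampled, the minimax rate for a log odds ratio $\theta$ is
$$\frac1{\sqrt{n_1}}+\frac{s\log p}{\sqrt{n_1N}}+\pi|\theta|\,\frac{s\log p}{n_1}.$$
The second term is due to confounding, and unlabeled data remove it. The third is due to the non-collapsibility of the odds ratio, and it remains even if the covariate distribution is known. Unlabeled data therefore break the square-root sparsity barrier exactly when the disease is rare or the effect is small. One estimator attains the rate without knowing $s$ or $\pi$, without a model for the exposure, and even where $\pi$ is not identifiable. We also obtain the rate for $s\log p>n_1$, a bound for nonlinear confounder effects, and Wald confidence intervals.

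*Some key words*: Case-control study; Defensive forecasting; Minimax rate; Non-collapsibility; Rare disease; Semi-supervised inference.

## 1 Introduction

Let $Y\in\{0,1\}$ be a disease indicator, $A\in[0,1]$ an exposure and $Z\in\mathbb R^p$ a vector of confounders. The logistic model states that
$$\mathsf P(Y=1\mid A,Z)=\phi(\alpha+\theta A+\gamma^\top Z),\qquad \phi(x)=\frac{e^x}{1+e^x}.\tag{1}$$
The usual target is the adjusted log odds ratio $\theta$. When the prevalence $\pi=\mathsf P(Y=1)$ is small, cases and controls are sampled separately. This preserves the slopes but loses $\alpha$ and $\pi$ (Prentice and Pyke, 1979).

Quan *et al.* (2024) added an unlabeled sample of covariates to this design. For fixed $p$, they showed that the intercept becomes identifiable unless all slopes vanish, and they studied the efficiency of maximum likelihood. Their simulations also show a modest gain for the slopes. The same likelihood appears in Qin (1999). Tian *et al.* (2023) proved that the resulting slope estimator is at least as efficient as the supervised one, with no gain when the labeled case fraction equals $\pi$. All of these results concern the constant in a root-$n$ rate.

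With many confounders, the main obstacle is bias. Debiased estimators based on $n$ labeled observations need $s\log p\ll\sqrt n$, where $s$ is the sparsity of $\gamma$ (van de Geer *et al.*, 2014). The rate $n^{-1/2}+s\log p/n$ is optimal in linear regression (Cai and Guo, 2017) and, up to logarithmic factors, in binary regression (Cai *et al.*, 2023). In linear regression, knowledge of the design distribution removes the second term (Cai and Guo, 2017; Javanmard and Montanari, 2018). With $N$ covariate records, Chen and Zhang (2023) reduced it to $s\log p/\sqrt{nN}$ when the regression of $A$ on $Z$ is $s$-sparse.

We show that logistic regression behaves differently, and we find its minimax rate under the design of Quan *et al.* (2024). For an effect of constant size and $s\log p\le n_1$, root-$n_1$ estimation is possible if and only if
$$s\log p\ \lesssim\ \min\{\sqrt N,\ \sqrt{n_1}/\pi\}.\tag{2}$$
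For a common disease, no amount of unlabeled data improves the rate. For a rare disease, the improvement can be polynomial in $n_1$. This gives a quantitative form to the rare disease approximation of Cornfield (1951). To our knowledge, neither the upper nor the lower bound was previously available.

The proofs use several existing ideas. Our estimating equation modifies the doubly robust equation of Tchetgen Tchetgen *et al.* (2010) and Tan (2019). We replace its exposure model by defensive forecasting (Vovk *et al.*, 2005), following work on multicalibration (Hébert-Johnson *et al.*, 2018; Gupta *et al.*, 2022; Kim *et al.*, 2022). Balancing against a function class is also used by Hirshberg and Wager (2021), and by Gu *et al.* (2026) for the supervised partially linear model. The new step transfers balance from the population to the controls at a second-order cost proportional to $\pi|\theta|$, with $\pi$ unknown. The lower bound combines a standard sparse mixture (Ingster *et al.*, 2010) with the attenuation of odds ratios by omitted covariates (Gail *et al.*, 1984; Neuhaus and Jewell, 1993).

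Section 2 fixes notation. Section 3 explains the rate, constructs the estimator and states the theorems. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Notation and data structure

Let $P_1$ and $P_0$ be the laws of $X=(A,Z)$ among cases and controls, and let $F=(1-\pi)P_0+\pi P_1$, with $\pi\le1/2$. We observe three independent random samples: $n_1$ cases from $P_1$, $n_0$ controls from $P_0$, and $m$ unlabeled records from $F$. Put $N=n_1+n_0+m$ and $n=\min(n_0,n_1)$. We write $Pf$ or $P[f]$ for $\int f\,dP$, and $\|\cdot\|$ for the Euclidean norm.

Under (1),
$$\frac{dP_1}{dP_0}(a,z)=\exp\{\theta a+g(z)\},\tag{3}$$
with $g(z)=\alpha-\operatorname{logit}\pi+\gamma^\top z$. We construct the estimator under (3) for a general function $g$. For $x\in[0,1/2]$ and a function $f$ of $z$, define
$$q_{x,f}=\frac{xe^f}{1-x+xe^f}.$$
Then $q=q_{\pi,g}$ is the disease risk of an unexposed subject, and
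$$\frac{dF}{dP_0}=(1-\pi+\pi e^g)(1-q+qe^{\theta a}).\tag{4}$$

## 3 Main results

### 3.1 Two sources of bias

Suppose that a sparse index of $Z$ has an effect $\sigma$ on the outcome and an effect $\tau$ on the exposure. The index cannot be detected if $\sigma^2\ll s\log p/n_1$ and $\tau^2\ll s\log p/N$. It then acts as an omitted covariate, although $Z$ is recorded.

An omitted covariate changes an odds ratio in two ways (Greenland *et al.*, 1999). Confounding shifts $\theta$ by order $\sigma\tau$. Non-collapsibility shifts it by order $\pi|\theta|\sigma^2$, even when $\tau=0$. Unlabeled data constrain $\tau$ but not $\sigma$, so they remove only the first shift.

The factor $\pi|\theta|$ has the order of the risk difference between exposed and unexposed subjects. It vanishes at $\theta=0$. This agrees with the finding of Barber and Candès (2019) that the population covariate law suffices for testing no effect in a case-control study.

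### 3.2 Estimation

Let $\tilde g$ be a pilot estimate of $g$, let $h(z)\in[0,1]$ be a predictor of the exposure, and let $\hat\pi$ estimate $\pi$. Put
$$u(a,z)=a-h(z),\qquad \hat q=q_{\hat\pi,\tilde g},\qquad \psi_t=u\,(1-\hat q+\hat qe^{ta}).$$
We solve the sample version of $\Psi(t)=0$, where
$$\Psi(t)=P_1[\psi_te^{-tA-\tilde g}]-P_0[\psi_t].\tag{5}$$

By (4), the weight in $\psi_\theta$ approximately converts an average over controls into an average over the population, up to a factor depending only on $z$. Hence $h$ can be trained on the unlabeled data. An error in $\hat q$ is multiplied by $e^{\theta a}-1$, so we need to control $|\theta|\,|\hat\pi-\pi|$ rather than $|\hat\pi-\pi|$. This is why identifiability of $\pi$ is not required.

The predictor $h$ need not estimate $\mathsf E(A\mid Z)$. Its forecasts only have to pass certain tests. For a function $f$, numbers $x,x'\in[0,1/2]$ and a real $y$, the test functions of $(a,z)$ are
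$$v^{(0)}=1,\qquad v^{(1)}_{f,x,y}=\frac{e^{ya+f}-1}{1-x+xe^{ya+f}},$$
$$v^{(2)}_{f,x,x',y}=\frac{(1-q_{x',\tilde g}+q_{x',\tilde g}e^{-ya})(e^{ya+f-\tilde g}-1)}{1-x+xe^f}.$$

### 3.3 The algorithm

The inputs are a bound $M\ge1$ on $|\theta|$ and a finite class $\mathcal G$ of functions of $z$. Each $f\in\mathcal G$ has a complexity $L(f)$, with $\sum_f e^{-L(f)}\le1$. Let $\mathcal T$ be the set of multiples of $1/n$ in $[-2M-1,2M+1]$. Form three disjoint folds, each with $k=\lfloor n/3\rfloor$ cases and $k$ controls. Ties are broken by a fixed rule.

**Algorithm 1.**

*Step 1 (pilot).* Choose $(\tilde\theta,\tilde g)\in(\mathcal T\cap[-M,M])\times\mathcal G$ to maximize $\ell(ta+f)-2L(f)$ over $(t,f)$. Here, with sums over fold 1,
$$\ell(\eta)=\sum_{\rm cases}\log\phi(\eta(X_i))+\sum_{\rm controls}\log\phi(-\eta(X_i)).$$

*Step 2 (forecasting).* Let $\mathrm{clip}$ denote projection onto $[-1/2,1/2]$. Let $\mathcal V$ be the family of functions $\mathrm{clip}(\lambda v^{(j)})$ indexed by
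$$j\in\{0,1,2\},\quad f\in\mathcal G,\quad \lambda,y\in\mathcal T,\quad x,x'\in\mathcal T\cap[0,1/2].$$
Give each member $v$ the weight $S_0(v)=\mu_v=e^{-L(f)}/(3|\mathcal T|^4)$. For the unlabeled records $i=1,\ldots,m$, let $h_i(z)$ be the smallest $a\in[0,1]$ such that
$$G_i(a,z):=\sum_{v\in\mathcal V}S_{i-1}(v)\,v(a,z)\le0,$$
with $h_i(z)=1$ if there is none. Then update
$$S_i(v)=S_{i-1}(v)\big[1+\{A_i-h_i(Z_i)\}\,v(h_i(Z_i),Z_i)\big].$$
Set $h=m^{-1}\sum_ih_i$.

*Step 3 (prevalence).* Let $\hat\pi$ minimize $|(1-x)\bar u_0+x\bar u_1|$ over $x\in[0,1/2]$, where $\bar u_0$ and $\bar u_1$ are the control and case means of $u$ in fold 2.

*Step 4 (odds ratio).* Let $\hat\Psi$ be (5) with $P_0$ and $P_1$ replaced by the empirical laws of fold 3. Let $\hat\theta$ be the zero of $\hat\Psi$ in $[-M-1,M+1]$ nearest to $\tilde\theta$. If there is none, set $\hat\theta=\tilde\theta$.

### 3.4 Large-sample properties

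We first work under (3), allowing any $\pi\in[0,1/2]$. Let $M_0,M_1,\ldots$ be constants, of which only finitely many will be used.

*C1.* $|\theta|\le M$ and $P_0[\operatorname{Var}_{P_0}(A\mid Z)]\ge1/M_0$.

*C2.* For all $f\in\mathcal G$ and $j\ge1$, with $W_f=e^{|g|+|f|}$,
$$P_0W_f^j\le M_j,\qquad P_0[W_f^j(g-f)^2]\le M_jP_0[W_f^{-1}(g-f)^2].$$

Condition C1 says that the confounders do not determine the exposure. Condition C2 holds automatically if $g$ and the members of $\mathcal G$ are uniformly bounded. It also holds for the unbounded linear predictors considered below.

For any fixed $g^\circ\in\mathcal G$, put
$$d=L(g^\circ)+\log n,\qquad b=\{P_0(g-g^\circ)^4\}^{1/4},\qquad r_j=\min\{1,\sqrt{d/j}\}.$$
The algorithm does not use $g^\circ$, so the following bounds hold for the best choice.

**Theorem 1.** (Error bound) *Assume C1–C2 and $m\ge n\ge3$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
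$$|\hat\theta-\theta|\le C\big(n^{-1/2}+b+r_nr_m+\pi|\theta|r_n^2\big),\qquad |\theta|\,|\hat\pi-\pi|\le C\big(n^{-1/2}+b+r_m\big).$$
*The constant $C$ depends only on $\varepsilon$ and the constants in C1–C2.*

In fold 3, let $\hat V_1$ be the sample variance of $\psi_{\hat\theta}e^{-\hat\theta A-\tilde g}$ among cases, and let $\hat V_0$ be that of $\psi_{\hat\theta}$ among controls. Define $\widehat{\rm se}^{\,2}=(\hat V_0+\hat V_1)/\{k\hat\Psi'(\hat\theta)^2\}$.

**Theorem 2.** (Asymptotic normality) *Consider any sequence of models satisfying C1–C2 with fixed constants. Suppose that $m\ge n\to\infty$, $r_n\to0$ and $\sqrt n(b+r_nr_m+\pi|\theta|r_n^2)\to0$. Then $(\hat\theta-\theta)/\widehat{\rm se}$ converges in distribution to $N(0,1)$, and $\widehat{\rm se}=O_p(n^{-1/2})$.*

We now return to model (1). Fix $M\ge5$ and write $\tilde Z=(1,Z^\top)^\top$.

*S1.* For every unit vector $\beta$, $F(\beta^\top\tilde Z)^2\ge1/M$ and $F\exp\{(\beta^\top\tilde Z)^2/M\}\le2$.

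*S2.* $F[\operatorname{Var}_F(A\mid Z)]\ge1/M$.

*S3.* $\|\gamma\|\le M$, and $\gamma$ has at most $s$ nonzero entries.

Apart from S2, the law of $A$ given $Z$ is arbitrary. For $\pi\in(0,1/2]$ and $B\in(0,M]$, let $\mathcal P(s,\pi,B)$ be the set of models (1) that satisfy S1–S3, have prevalence $\pi$, and have $|\theta|\le B$. Fix $\varepsilon\in(0,1/4]$ and define the minimax error
$$\mathcal R=\inf\Big\{x:\ \text{some estimator }\check\theta\text{ has }\sup_{\mathcal P(s,\pi,B)}\mathsf P(|\check\theta-\theta|>x)\le\varepsilon\Big\}.$$
Put $\rho_j=\min\{1,\sqrt{s\log p/j}\}$.

**Theorem 3.** (Minimax rate) *Let $6\le n_1\le n_0$, $m\ge0$, $p\ge2$ and $1\le s\le p$.*

*(a) There is an estimator, not depending on $s$, $\pi$ or $B$, such that under every model in $\mathcal P(s,\pi,B)$, with probability at least $1-\varepsilon$,*
$$|\hat\theta-\theta|\le C\big(n_1^{-1/2}+\rho_{n_1}\rho_N+\pi|\theta|\rho_{n_1}^2\big).$$

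*(b) Suppose also that $s\le p^{1/2-\kappa}$ and $\pi^2n_0\le n_1/\kappa$ for some $\kappa>0$. Then*
$$\mathcal R\asymp\min\big\{B,\ n_1^{-1/2}+\rho_{n_1}\rho_N+\pi B\rho_{n_1}^2\big\}.$$
*The lower bound already holds for binary $A$ and standard normal $Z$. If $F$ is known, it holds with $\rho_N$ replaced by zero.*

*(c) Under the conditions of (b), there is $c>0$ such that, for $\pi\le c$, the minimax error for the intercept $\alpha$ is at least $c\rho_{n_1}^2$, even if $F$ is known.*

*All constants depend only on $M$, $\varepsilon$ and, in (b) and (c), $\kappa$.*

The first condition in (b) is the customary sparse regime of Cai and Guo (2017). The second holds whenever the labeled case fraction is at least the prevalence. Since $\pi$ is fixed within $\mathcal P(s,\pi,B)$, the lower bound applies to estimators that know it. Thus an unknown prevalence costs nothing in rate.

For $B=1$, the theorem has the following consequences.

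1. If $s\log p\le n_1$, the root-$n_1$ threshold is (2). For example, let $\pi=n_1^{-a}$ with $0\le a\le1/2$ and $n_0\asymp n_1$. Enough unlabeled data raise the admissible order of $s\log p$ from $n_1^{1/2}$ to $n_1^{1/2+a}$, and no further.
2. In the same regime, $m$ unlabeled records give the same rate as $\min(m,n_1/\pi^2)$ additional verified controls.
3. If $s\log p>n_1$, root-$n_1$ estimation is possible if and only if $N\gtrsim n_1s\log p$ and $\pi\lesssim n_1^{-1/2}$.
4. The intercept, although identified by the unlabeled data, remains subject to the square-root sparsity barrier however rare the disease is.

By Theorem 2, the estimator in (a) gives asymptotically valid Wald intervals whenever
$$s\log(n_1p)=o\big(\min\{n_1,\ \sqrt N,\ \sqrt{n_1}/(\pi|\theta|)\}\big).$$

## 4 Concluding remarks

Unlabeled data remove the confounding bias of high-dimensional adjustment and leave a non-collapsibility bias proportional to the risk difference. Theorem 1 also addresses part of the misspecification question raised by Quan *et al.* (2024). The confounder effect may be nonlinear and need only be approximated by $\mathcal G$. A constant conditional odds ratio is still assumed.

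Our results concern statistical limits, and we report no simulations. Algorithm 1 enumerates $\mathcal G$ and takes exponential time in the sparse model. We do not claim that the rate is attainable in polynomial time, or that the variance in Theorem 2 is the smallest possible. Theorem 3 is a worst-case statement, so particular exposure distributions may allow faster rates.

## Appendix

Below, $c$ and $C$ are positive constants that depend only on $\varepsilon$ and the constants in the assumptions. Their values may change from line to line.

*Proof of Theorem 1*: Write
$$\delta=\pi|\theta|,\quad r=r_n+b,\quad \bar r=n^{-1/2}+b+r_m,\quad R=n^{-1/2}+b+r_nr_m+\delta r_n^2.$$
We have $|\hat\theta-\theta|\le2M+1$ and $r_m\le r_n$. Both claims are therefore trivial if $b\ge1$ or $r_m=1$. So assume $b<1$ and $r_m=\sqrt{d/m}<1$. We use four events, each of probability at least $1-\varepsilon$, and replace $\varepsilon$ by $\varepsilon/4$ at the end.

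Put $\Delta=g-\tilde g$ and $W=W_{\tilde g}$. Then $dP_1/dP_0\le CW$ and $1/2\le dF/dP_0\le CW$. Let $V(z)=\operatorname{Var}_{P_0}(A\mid Z=z)\le1$. For fixed $j$ and any function $f$ of $z$, the Cauchy–Schwarz inequality gives
$$2F[W^{-j}(A-f)^2]\ge P_0[W^{-j}(A-f)^2]\ge P_0[W^{-j}V]\ge\frac{(P_0V)^2}{P_0W^j}\ge c.\tag{6}$$

**The pilot.** We show that, with probability at least $1-\varepsilon$,
$$|\tilde\theta-\theta|\le Cr,\qquad P_0[W^j\Delta^2]\le C_jr^2\quad\text{for each }j.\tag{7}$$
The argument follows Barron and Cover (1991). Let $\eta=\theta a+g$ and $Q=(P_0+P_1)/2$, so that $dP_1=2\phi(\eta)\,dQ$ and $dP_0=2\phi(-\eta)\,dQ$. For a candidate $\eta'=ta+f$, put
$$I_\pm=2Q\sqrt{\phi(\pm\eta)\phi(\pm\eta')},\qquad H(\eta')=1-\frac{I_++I_-}2\in[0,1].$$
Then
$$\mathsf E\,e^{\{\ell(\eta')-\ell(\eta)\}/2}=(I_+I_-)^k\le e^{-2kH(\eta')}.$$
Multiply by $e^{2kH(\eta')-L(f)}$ and sum over all candidates. Keeping only the term $\tilde\eta=\tilde\theta a+\tilde g$ and applying Jensen's inequality gives
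$$\mathsf E\big[\{\ell(\tilde\eta)-\ell(\eta)\}/2-L(\tilde g)+2kH(\tilde\eta)\big]\le\log|\mathcal T|.$$

Take a candidate $\eta^\circ=\theta^\circ a+g^\circ$ with $|\theta^\circ-\theta|\le1/n$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. Hence
$$\mathsf E\{\ell(\eta)-\ell(\eta^\circ)\}\le\tfrac k4Q(\eta-\eta^\circ)^2\le Ck(n^{-2}+b^2).$$
The definition of $\tilde\eta$ now gives $\mathsf EH(\tilde\eta)\le C(d/n+b^2)$. Since also $H\le1$, Markov's inequality gives $H(\tilde\eta)\le Cr^2$ with probability at least $1-\varepsilon$.

Let $\vartheta(x)=\arcsin\sqrt{\phi(x)}$. Then $H(\tilde\eta)=Q[1-\cos\{\vartheta(\eta)-\vartheta(\tilde\eta)\}]$ and $\vartheta'(x)\ge e^{-|x|/2}/4$. Therefore
$$H(\tilde\eta)\ge cP_0\big[W^{-1}\{(\theta-\tilde\theta)A+\Delta\}^2\big].$$
By (6), $|\tilde\theta-\theta|\le Cr$. It follows that $P_0[W^{-1}\Delta^2]\le Cr^2$, and C2 yields (7).

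**The forecasts.** Condition on fold 1. For a function $v(a,z)$, put $\bar v(z)=\sup_{a\in[0,1]}|v(a,z)|$ and
$$\Gamma(v)=\frac1m\sum_{i=1}^mF\big[\{A-h_i(Z)\}\,v(h_i(Z),Z)\big].$$

By continuity of $G_i(\cdot,z)$, one of three things holds at $a=h_i(z)$: $G_i=0$; or $a=0$ and $G_i\le0$; or $a=1$ and $G_i>0$. In each case $\{a'-h_i(z)\}G_i(h_i(z),z)\le0$ for all $a'\in[0,1]$. Thus $\sum_vS_i(v)$ is nonincreasing in $i$ and is at most one.

Fix $v\in\mathcal V$ and let $\zeta_i=\{A_i-h_i(Z_i)\}v(h_i(Z_i),Z_i)$. We have just shown that $\prod_i(1+\zeta_i)\le1/\mu_v$. Since $|\zeta_i|\le1/2$, the conditional expectation given the earlier records satisfies
$$\mathsf E_{i-1}(1+\zeta_i)^{-1}\le1-\mathsf E_{i-1}\zeta_i+2\mathsf E_{i-1}\zeta_i^2\le\exp(-\mathsf E_{i-1}\zeta_i+2F\bar v^2).$$
Also $\sum_i\mathsf E_{i-1}\zeta_i=m\Gamma(v)$. It follows that
$$U(v)=\exp\{m\Gamma(v)-2mF\bar v^2\}\Big/\prod_i(1+\zeta_i)$$
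has mean at most one. With probability at least $1-\varepsilon$ we have $\sum_v\mu_vU(v)\le1/\varepsilon$, and then
$$\Gamma(v)\le2F\bar v^2+\frac{2\log(1/\mu_v)+\log(1/\varepsilon)}m\qquad\text{for all }v\in\mathcal V.\tag{8}$$

Now let $v$ be one of $v^{(0)}$, $v^{(1)}_{g,\pi,\theta}$ and $v^{(2)}_{g,\pi,x',y}$, where $x'\in[0,1/2]$ and $|y|\le2M+1$. Put $\nu=1$ in the first two cases and $\nu=\min(1,r+|y|)$ in the third. We claim that (7) and (8) imply, simultaneously for all these $v$,
$$|\Gamma(v)|\le C(b+n^{-1}+\nu r_m).\tag{9}$$

First, $F\bar v^2\le C\nu^2$. This follows from C2, from (7), and from
$$|e^{ya+\Delta}-1|\le CW(|y|+|\Delta|).\tag{10}$$
Obtain $v^\circ$ from $v$ by replacing $g$ with $g^\circ$ and rounding the scalar indices toward zero onto $\mathcal T$. Every denominator in the test functions is at least $1/2$. The mean value theorem therefore gives
$$\sup_a|v-v^\circ|\le C(WW_{g^\circ})^C(|g-g^\circ|+n^{-1}).$$
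By Cauchy–Schwarz and C2, the right side has $L_2(F)$ norm at most $C(b+n^{-1})$, which is at most $C\nu$. Thus $|\Gamma(v)-\Gamma(v^\circ)|\le C(b+n^{-1})$ and $F(\overline{v^\circ})^2\le C\nu^2$.

Choose $\lambda=\lceil nr_m/\nu\rceil/n$, which lies in $(0,1]$ because $r_m\le\nu$. Apply (8) to $\mathrm{clip}(\pm\lambda v^\circ)$, whose weights satisfy $\log(1/\mu)\le Cd$. Since $|x-\mathrm{clip}(x)|\le x^2$,
$$|\Gamma(v^\circ)|\le C\lambda\nu^2+Cr_m^2/\lambda\le C(\nu r_m+n^{-1}).$$
This proves (9).

We shall use (9) through the identity
$$F[uv]=\Gamma(v)+\frac1m\sum_iF\big[(A-h_i)\{v(A,Z)-v(h_i,Z)\}\big].$$
Together with (6), it shows that for a number $\omega\ge0$ and a fixed $j$,
$$\partial_av\ge\omega W^{-j}\quad\Longrightarrow\quad F[uv]\ge c\,\omega-|\Gamma(v)|.\tag{11}$$

**The prevalence.** We have $P_1u-P_0u=F[uv^{(1)}_{g,\pi,\theta}]$ and
$$\partial_av^{(1)}_{g,\pi,\theta}=\frac{\theta e^\eta}{(1-\pi+\pi e^\eta)^2}.$$
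Apply (9) and (11) to $\operatorname{sgn}(\theta)v^{(1)}_{g,\pi,\theta}$ to get
$$|P_1u-P_0u|\ge c|\theta|-C\bar r.$$
Also $|Fu|=|\Gamma(v^{(0)})|\le C\bar r$.

Let $J(x)=(1-x)P_0u+xP_1u$, so that $J(\pi)=Fu$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ its fold 2 version is uniformly within $Cn^{-1/2}$ of $J$. On this event $|J(\hat\pi)|\le|J(\pi)|+Cn^{-1/2}$. Hence
$$|\hat\pi-\pi|\,|P_1u-P_0u|=|J(\hat\pi)-J(\pi)|\le C\bar r.$$
Since $|\hat\pi-\pi|\le1$, we obtain
$$|\theta|\,|\hat\pi-\pi|\le C\bar r.\tag{12}$$
This is the second claim of the theorem.

**The population equation.** Put $w=(1-\pi+\pi e^g)^{-1}\in[W^{-1},2]$ and $K=1-q+qe^{\theta a}\ge e^{-M}$. By (3) and (4), for $|y|\le2M+1$,
$$\begin{aligned}\Psi(\theta-y)&=F\Big[uw\,\frac{1-\hat q+\hat qe^{(\theta-y)A}}K\,(e^{yA+\Delta}-1)\Big]\\&=F\big[uv^{(2)}_{g,\pi,\hat\pi,y}\big]+F\big[uwE_y(e^{yA+\Delta}-1)\big],\end{aligned}\tag{13}$$
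where direct subtraction gives
$$E_y=\frac{e^{\theta a}-1}K\big\{(\hat q-q)+\hat q(1-q)(e^{-ya}-1)\big\}.$$

Differentiating $q_{x,f}$ in $x$ and in $f$ shows that $|\hat q-q|\le4W|\hat\pi-\pi|+2\pi W|\Delta|$. Moreover, $\hat q\le q+|\hat q-q|$ and $q\le2\pi W$. By (12),
$$|E_y|\le CW\{\bar r+\delta(|\Delta|+|y|)\}.$$
By (7) and (10), the last term of (13) is therefore at most $C\{\bar r(r+|y|)+\delta(r+|y|)^2\}$ in absolute value.

For the other term of (13),
$$\partial_av^{(2)}_{g,\pi,\hat\pi,y}=y\,w\{(1-\hat q)e^{ya+\Delta}+\hat qe^{-ya}\},$$
and the factor multiplying $y$ is at least $cW^{-2}$. The bound (9) is uniform in $x'$, so it applies with $x'=\hat\pi$. By (11),
$$\operatorname{sgn}(y)\Psi(\theta-y)\ge c|y|-C\{b+n^{-1}+\bar r(r+|y|)+\delta(r+|y|)^2\}.$$
At $y=0$ this holds with either sign.

The first claim of the theorem is trivial unless $R$ is below a sufficiently small constant, so assume that it is. Since $\bar r\le R+\sqrt R$, the term $C\bar r|y|$ can be absorbed into $c|y|$. We obtain
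$$\operatorname{sgn}(y)\Psi(\theta-y)\ge c|y|-C(R_0+\delta y^2),\tag{14}$$
where $R_0=b+r_n(n^{-1/2}+r_m)+\delta r_n^2\le R$.

**The root.** Condition on everything except fold 3. The summands of $\hat\Psi$ and their first two derivatives in $t$ are bounded by $CW$. Apply $\sup|f|\le|f(0)|+\int|f'|$ to $\hat\Psi-\Psi$ and to its derivative, and bound each expectation by a standard deviation. This gives
$$\mathsf E\sup_{|t|\le M+1}\big\{|\hat\Psi(t)-\Psi(t)|+|\hat\Psi'(t)-\Psi'(t)|\big\}\le Cn^{-1/2}.\tag{15}$$
With probability at least $1-\varepsilon$, we therefore have
$$\operatorname{sgn}(y)\hat\Psi(\theta-y)\ge c|y|-C(R+\delta y^2)\qquad\text{whenever }|\theta-y|\le M+1.\tag{16}$$

With the constants of (16), let $y_0=4CR/c$. For $R$ small enough, $y_0\le1$ and the right side of (16) is positive at $y=\pm y_0$. So $\hat\Psi$ has a zero within $y_0$ of $\theta$. The zero nearest to $\tilde\theta$ then satisfies
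$$|\hat\theta-\theta|\le2|\tilde\theta-\theta|+y_0\le C(r+R).$$
Taking $y=\theta-\hat\theta$ in (16) gives $|\hat\theta-\theta|\le C\{R+\delta(r+R)^2\}\le CR$. ∎

*Proof of Theorem 2*: Fix $\varepsilon$ and condition on everything except fold 3. We work on the event, of probability at least $1-3\varepsilon$, on which (7), (8) and (12) hold. The assumptions give $R_0=o(n^{-1/2})$. Hence (14) at $y=0$ gives $\Psi(\theta)=o(n^{-1/2})$. Since $|\Psi''|\le C$, (14) at a small fixed $y>0$ gives $-\Psi'(\theta)\ge c$ for large $n$.

Let $\Sigma^2=\operatorname{Var}_{P_0}(\psi_\theta)+\operatorname{Var}_{P_1}(\psi_\theta e^{-\theta A-\tilde g})$, which is at most $C$. We check that it is bounded below. We have $|u|\le1$, $Fu^2\ge c$ by (6), and $|Fu|\le C\bar r\to0$. Thus each of the events $\{u\ge c\}$ and $\{u\le-c\}$ has $F$-probability bounded away from zero. By Cauchy–Schwarz and $dF/dP_0\le CW$, the same is true under $P_0$. Since $\psi_\theta$ equals $u$ times a factor in $[e^{-M},e^M]$, we get $\Sigma^2\ge c$.

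The summands of $\hat\Psi(\theta)$ have bounded third moments. By the Berry–Esseen theorem, the conditional law of $\sqrt k\,\hat\Psi(\theta)/\Sigma$ converges to $N(0,1)$, uniformly on the event above. Theorem 1 gives $\hat\theta-\theta=O_p(n^{-1/2})$, and its proof shows that $\hat\Psi(\hat\theta)=0$ with probability tending to one. By (15) and the mean value theorem,
$$\hat\theta-\theta=-\frac{\hat\Psi(\theta)}{\Psi'(\theta)+o_p(1)},\qquad \hat\Psi'(\hat\theta)=\Psi'(\theta)+o_p(1).$$
The summands have bounded fourth moments and are $CW$-Lipschitz in $t$, so $\hat V_0+\hat V_1=\Sigma^2+o_p(1)$. Both claims follow because $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 3*:

**Upper bound.** Let $S=\theta A+\gamma^\top Z$. The function $\log\phi$ is 1-Lipschitz. Hence both $\pi/\phi(\alpha)$ and $(1-\pi)/\phi(-\alpha)$ lie between $1/Fe^{|S|}$ and $Fe^{|S|}$, and $Fe^{|S|}\le C$ by S1 and S3. Therefore
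$$|\alpha-\operatorname{logit}\pi|\le C,\qquad ce^{-|S|}\le dP_0/dF\le2.\tag{17}$$
Thus $g=\beta^\top\tilde Z$, where $\beta$ has at most $s+1$ nonzero entries and $\|\beta\|\le M'$ for a constant $M'\ge1$ depending only on $M$.

Let $\mathcal G$ consist of the functions $f=\beta'^\top\tilde Z$ with $\|\beta'\|\le M'$ and all entries of $\beta'$ multiples of $1/(np)$. At most $\{2M'np(p+1)\}^j$ of these vectors have $j$ nonzero entries. Give them complexity $L(f)=(j+1)\log\{4M'np(p+1)\}$, so that $\sum_fe^{-L(f)}\le1$. Rounding $\beta$ toward zero gives a $g^\circ$ with
$$b\le C/n,\qquad d\le Cs\log(np).$$

We verify C1–C2. By S1 and (17), $W_f$ and $dF/dP_0$ have bounded moments of each order under $F$. Cauchy–Schwarz then gives $P_0[W_f^j(g-f)^2]\le C_j\|\beta-\beta'\|^2$. It also gives
$$\frac{\|\beta-\beta'\|^4}{M^2}\le\{F(g-f)^2\}^2\le P_0[W_f^{-1}(g-f)^2]\;F\Big[W_f\frac{dF}{dP_0}(g-f)^2\Big].$$
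The last factor is at most $C\|\beta-\beta'\|^2$, which proves C2. With $e_0=\mathsf E_{P_0}(A\mid Z)$, condition C1 follows from
$$M^{-2}\le\{F(A-e_0)^2\}^2\le P_0(A-e_0)^2\cdot F[dF/dP_0].$$

If $m\ge n_0$, apply Theorem 1 with $n=n_1$, noting that $m\ge N/3$. If $m<n_0$, discard the unlabeled data and use $\lceil n_0/2\rceil\ge N/6$ of the controls in their place. These form a sample from the mixture with weight zero on $P_1$, which Theorem 1 allows. In this case $n=\min(n_1,\lfloor n_0/2\rfloor)\ge n_1/3$.

Either way, we obtain (a) with $s\log(np)$ in place of $s\log p$. These have the same order if $p\ge n^{1/4}$. Otherwise $s\le p<n^{1/4}$, so $r_nr_m\le r_n^2\le Cn^{-1/2}$ and the first term dominates. This proves (a). The upper bound in (b) follows by also considering the estimator $0$.

**A testing principle.** Let $\mathbb Q$ be the law of all the data under one model in the class. Let $\bar{\mathbb P}$ be a mixture of such laws whose target parameters all equal one value, at distance $D$ from the value under $\mathbb Q$. If $\chi^2(\bar{\mathbb P},\mathbb Q)\le1/4$, their total variation distance is at most $1/4$. An estimator with error below $D/2$ with probability at least $3/4$ would force that distance to be at least $1/2$. So the minimax error is at least $D/2$.

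**The parametric term.** Let $Z\sim N(0,I_p)$ be independent of $(A,Y)$. Let $A$ be Bernoulli$(1/2)$ and
$$\mathsf P(Y=1\mid A=a)=\pi\{1+x(2a-1)\}.$$
Compare $x=0$ with $x=c\min(B,n_1^{-1/2})$. The second model has $\theta\asymp x$, and both have the same $F$ and $\pi$. The $\chi^2$ divergence is $x^2$ for one case and at most $4\pi^2x^2$ for one control. The total is at most $\exp\{x^2(n_1+4\pi^2n_0)\}-1$, which is at most $1/4$ for small $c$. Hence
$$\mathcal R\ge c\min(B,n_1^{-1/2}).\tag{18}$$

**An undetectable index.** Take $s$ disjoint blocks of $J=\lfloor p/s\rfloor$ coordinates. Choose one coordinate uniformly and independently from each block. Let $\omega$ be the unit vector with entries $s^{-1/2}$ at these coordinates. For $\sigma,\tau\in[0,1/2]$ and $\theta\in[0,B]$, consider the model with $Z\sim N(0,I_p)$, $\xi=\omega^\top Z$, binary $A$, and
$$\mathsf P(A=1\mid Z)=\phi(\tau\xi),\qquad \mathsf P(Y=1\mid A,Z)=\phi(\alpha+\theta A+\sigma\xi).$$
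Choose $\alpha$, which does not depend on $\omega$, so that the prevalence is $\pi$. Conditions S1–S3 hold because $M\ge5$; for S2, use $\phi'(x)\ge1/4-x^2/16$. By (17), $e^\alpha\asymp\pi$. Let $\bar{\mathbb P}$ be the law of the data averaged over $\omega$.

Define $\mathbb Q$ by keeping the joint law of $(A,Y)$ and making $Z\sim N(0,I_p)$ independent of this pair. Since $A$ is binary, this is again model (1), with $\gamma=0$ and prevalence $\pi$. Its slope $\bar\theta$ is the marginal log odds ratio. It belongs to $\mathcal P(s,\pi,B)$ if $|\bar\theta|\le B$.

We claim that, for every sufficiently small constant $c_0$,
$$\sigma\le c_0\rho_{n_1}\ \text{ and }\ \tau\le c_0\rho_N\quad\Longrightarrow\quad\chi^2(\bar{\mathbb P},\mathbb Q)\le1/4.\tag{19}$$
Let $p_{al}(\xi)=\mathsf P(A=a,Y=l\mid\xi)$. Relative to $\mathbb Q$, the likelihood ratios of one case, one control and one unlabeled record are
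$$\frac{p_{a1}(\xi)}{\mathsf Ep_{a1}},\qquad\frac{p_{a0}(\xi)}{\mathsf Ep_{a0}},\qquad2\phi\{(2a-1)\tau\xi\}.$$
For fixed $a$, each has mean one under $\xi\sim N(0,1)$. Since $e^\alpha\asymp\pi$,
$$\mathsf Ep_{a1}\ge c\pi,\qquad\mathsf Ep_{a0}\ge c,\qquad|p_{a1}'|\le C\pi(\sigma+\tau)e^{|\xi|},\qquad|p_{a0}'|\le\tau+C\pi\sigma e^{|\xi|}.$$
The Gaussian Poincaré inequality, $\operatorname{Var}f(\xi)\le\mathsf Ef'(\xi)^2$, bounds the three variances by $C(\sigma^2+\tau^2)$, $C(\pi^2\sigma^2+\tau^2)$ and $C\tau^2$.

If $\xi$ and $\xi'$ are jointly standard normal with correlation $\varrho\in[0,1]$, the Hermite expansion gives $\operatorname{Cov}\{f(\xi),f(\xi')\}\le\varrho\operatorname{Var}f(\xi)$. Under $\mathbb Q$, $A$ and $Z$ are independent in each of the three samples. Let $\omega'$ be an independent copy of $\omega$. Multiplying over the records and using $\pi^2n_0\le n_1/\kappa$, we get
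$$1+\chi^2(\bar{\mathbb P},\mathbb Q)\le\mathsf E\exp(T\omega^\top\omega'),\qquad T=C(n_1\sigma^2+N\tau^2)\le Cc_0^2s\log p.$$
The variable $s\,\omega^\top\omega'$ is binomial with parameters $s$ and $1/J$, and $s/J\le2p^{-2\kappa}$. Hence
$$1+\chi^2(\bar{\mathbb P},\mathbb Q)\le\exp\{2p^{-2\kappa}(p^{Cc_0^2}-1)\}.$$
The right side tends to one as $c_0\to0$, uniformly in $p\ge2$. This proves (19).

For increasing functions $f_1,f_2$ and an independent copy $\xi'$ of $\xi$,
$$\begin{aligned}\operatorname{Cov}\{f_1(\xi),f_2(\xi)\}&=\tfrac12\mathsf E\big[\{f_1(\xi)-f_1(\xi')\}\{f_2(\xi)-f_2(\xi')\}\big]\\&\ge c\,\min_{[-1,1]}f_1'\cdot\min_{[-1,1]}f_2'.\end{aligned}\tag{20}$$

**Confounding.** Take $\theta=0$, $\sigma=c_0\rho_{n_1}$ and $\tau=c_0\min(\rho_N,B/\rho_{n_1})$. Put
$$D_0=\pi^{-1}\operatorname{Cov}\{\phi(\tau\xi),\phi(\alpha+\sigma\xi)\}.$$
By (20), $D_0\ge c\sigma\tau$. By Cauchy–Schwarz and the Poincaré inequality, $D_0\le C\sigma\tau$. The exposure probability is $1/2+D_0$ among cases and $1/2-\pi D_0/(1-\pi)$ among controls. For small $c_0$, it follows that $\bar\theta\asymp\sigma\tau$ and $0\le\bar\theta\le B$. By (19),
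$$\mathcal R\ge c\min(B,\rho_{n_1}\rho_N).\tag{21}$$

**Non-collapsibility.** Take $\tau=0$, $\theta=B$ and $\sigma=c_0\rho_{n_1}$. All the models involved now have the same $F$. Put $\Phi(x)=\mathsf E\phi(x+\sigma\xi)$ and $\Lambda=\operatorname{logit}\Phi$, so that $\bar\theta=\Lambda(\alpha+B)-\Lambda(\alpha)$. Since $\phi'=\phi(1-\phi)$,
$$\Lambda'(x)=1-\frac{\operatorname{Var}\phi(x+\sigma\xi)}{\Phi(x)\{1-\Phi(x)\}}\in(0,1].\tag{22}$$
For $x\in[\alpha,\alpha+B]$, the variance is at least $c\pi^2\sigma^2$ by (20), and the denominator is at most $C\pi$. Therefore $0\le\bar\theta\le B-c\pi B\sigma^2$. By (19),
$$\mathcal R\ge c\pi B\rho_{n_1}^2.\tag{23}$$
The bounds (18), (21) and (23) prove (b). The constructions for (18) and (23) use one fixed $F$, so these two bounds persist when $F$ is known.

**The intercept.** In the last construction, the intercept under $\mathbb Q$ is $\Lambda(\alpha)$. By dominated convergence, $\Lambda(x)-x\to\log\mathsf Ee^{\sigma\xi}=\sigma^2/2$ as $x\to-\infty$. For $x\le\alpha$, (22) and the Poincaré inequality give $1-\Lambda'(x)\le C\sigma^2e^x$. Integrating over $(-\infty,\alpha]$ yields
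$$\Lambda(\alpha)-\alpha\ge\sigma^2(1/2-C\pi).$$
This is at least $\sigma^2/4$ for small $\pi$, and (19) proves (c). ∎
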